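# The Price of Determinism in Human-Powered Categorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Li and Li categorize a stream of objects in a tree hierarchy by asking multiple-choice questions. Their randomized online algorithm is $(1+\lambda)$-competitive with the best fixed decision tree. We show how much randomness this guarantee requires. Throughout, answers are correct, and the cost is the number of phases of at most $k$ questions.

For every $k$, we construct hierarchies on which any algorithm using $b$ random bits in total has competitive ratio at least $1+2^{-b}-o(1)$, whatever its running time. In particular, no deterministic algorithm beats the factor 2 on all hierarchies, and we give a deterministic polynomial-time algorithm that attains it. For fixed $k$ and unrestricted running time, we prove that $\Theta(\log(1/\lambda))$ bits are necessary and sufficient for ratio $1+\lambda$ as $\lambda\to0$, regardless of the sizes of the hierarchy and the stream. We also answer their question about the parallel greedy algorithm. When it minimizes the heaviest component left after deleting the asked nodes, its worst-case approximation ratio is exactly 2 for every $k$.

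## 1. Introduction

In human-powered categorization (Wu et al., 2016; Li et al., 2020), each object belongs to one node of a known hierarchy. A question at a node $u$ reveals whether the object belongs to $u$, to the subtree of a particular child of $u$, or to none of these. The best order of questions depends on the frequencies of the categories, which have to be learned as the objects arrive.

Wu et al. learn them with Follow the Perturbed Leader. On a hierarchy with $n$ nodes, their Theorem 5 gives

$$\mathbb E\{\mathsf{cost}\}\le(1+\lambda)\,\mathsf{offline}^*+O(n^2\ln n/\lambda),\tag{1}$$

where $\mathsf{offline}^*$ is the total cost of the best fixed decision tree. The algorithm draws $n$ new random numbers for every object.

Some randomness is needed. For example, suppose that "Asia" has the children "China" and "Japan", and "China" has the child "Beijing". A first question at "Asia" settles two of the four categories. A first question at "China" settles the other two. Against a deterministic algorithm, every photo may come from the unsettled pair and cost 2 questions. One of the two fixed plans pays at most 1.5 on average.

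This example loses a factor $4/3$. It is not clear that larger hierarchies lose more, since the loss could remain half a question while the total cost grows. We therefore ask: *how close to the offline optimum can an algorithm get with little or no randomness?*

**Our Contributions:** All results allow $k\ge1$ parallel questions per phase. The main model of Wu et al. is $k=1$.

- (Section 3.1) We exhibit a hierarchy on which every decision tree needs $h$ phases for some category, while two particular trees have depths adding up to at most $h+1$ on *every* category.
- (Section 3.2) We prove that the parallel greedy algorithm has approximation ratio exactly 2 for every $k$, provided that the asked nodes are left out of its objective. Wu et al. conjectured a constant ratio. The case $k=1$ was known.
- (Sections 4.1 and 4.2) Our main result is that $b$ random bits cannot guarantee a ratio below $1+2^{-b}$ on all hierarchies. For $b=0$ we match this bound in polynomial time.
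- (Section 4.3) We show that $O(1+\log(1/\lambda)+\log\log(k+2))$ bits suffice for (1), if running time is unrestricted.

## 2. Framework

### 2.1. Questions and Decision Trees

The hierarchy $\mathcal T$ is a rooted tree with $n\ge2$ nodes. A *piece* is a nonempty connected set of nodes. The categories consistent with the answers received so far form the *current piece*.

**Definition 1 (Decision Tree).** A decision tree for a one-node piece is a leaf. A decision tree for a larger piece $C$ begins with a *phase*, which asks a set $S\subseteq C$ with $1\le|S|\le k$. It continues with a leaf for each node of $S$ and a decision tree for each component of $C\setminus S$.

Let $\mathsf{dep}_{\mathcal D}(v)$ be the number of phases that $\mathcal D$ uses on target $v$. Given a category distribution $\Pr$, let $\mathsf{cost}(\mathcal D)=\sum_v\Pr(v)\,\mathsf{dep}_{\mathcal D}(v)$.

**Remark:** Any adaptive procedure that identifies the target with at most $k$ questions per phase yields a decision tree with no larger depths. We drop the questions outside the current piece, whose answers are known, and skip empty phases. Also, a question at a leaf of $\mathcal T$ can be simulated by one at its parent, so allowing such questions adds no power.

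### 2.2. Online Strategies

Before each object, an online strategy chooses a decision tree for $\mathcal T$. It pays the depth of the object's target and learns that target. For targets $v_1,\dots,v_N$, define

$$\mathsf{offline}^*=\min_{\mathcal D}\sum_{t=1}^N\mathsf{dep}_{\mathcal D}(v_t).$$

A strategy is *$c$-competitive* on $\mathcal T$ if $\mathbb E\{\mathsf{cost}\}\le c\cdot\mathsf{offline}^*+A$ for every sequence fixed in advance. The constant $A$ may depend on anything except the sequence.

**Definition 2 (Seeds).** An *$s$-seed strategy* picks one of $s$ deterministic online strategies uniformly at random and follows it.

A strategy that flips at most $b$ fair coins during its whole run is a $2^b$-seed strategy.

## 3. Decision Tree Construction

### 3.1. A Hard Hierarchy

Fix $h\ge1$. The nodes of $\mathcal B_h$ are the $(k+1)^h$ words of length $h$ over $\{0,\dots,k\}$. The root is $0\cdots0$. The parent of any other word is obtained by changing its last nonzero letter to 0. For $k=1$ this is the binomial tree.

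Call a word *even* or *odd* according to its number of nonzero letters. Among the $h$ proper prefixes of a node $x$, including the empty one, let $\mathsf{ev}(x)$ be even and $\mathsf{od}(x)$ be odd.

**Theorem 1.** *For all $k,h\ge1$, the following hold on $\mathcal B_h$.*

*(a) There are decision trees $\mathcal D_{\rm ev}$ and $\mathcal D_{\rm od}$ such that, for every node $x$,*
$$\mathsf{dep}_{\mathcal D_{\rm ev}}(x)\le\mathsf{ev}(x),\qquad \mathsf{dep}_{\mathcal D_{\rm od}}(x)\le\mathsf{od}(x)+1.$$

*(b) For any $s\ge1$ and any decision trees $\mathcal D_1,\dots,\mathcal D_s$, there is a node $x$ with*
$$\sum_{i=1}^s\mathsf{dep}_{\mathcal D_i}(x)\ge s\cdot\mathsf{ev}(x)+\mathsf{od}(x).$$

Thus, on some target, any $s$ trees together pay almost as much as $s+1$ particular trees, namely $s$ copies of $\mathcal D_{\rm ev}$ and one of $\mathcal D_{\rm od}$.

The case $s=1$ is already a statement about a single object. Every decision tree has depth at least $h$, while one fair coin gives expected cost at most $(h+1)/2$ on every target. The proof is in Appendix A.

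### 3.2. Greedy Strategy

In the current piece $C$, Greedy asks a set $S$ of at most $k$ nodes that minimizes the largest probability of a component of $C\setminus S$. This is the quantity controlled by the Partition routine of Wu et al. (their Algorithm 4).

**Theorem 2.** *For every $k$, every hierarchy and every category distribution, Greedy costs at most twice the optimum. For all $k,h\ge1$, there is a hierarchy on which, under the uniform distribution, Greedy costs at least $h-1/2$ and the optimum costs at most $h/2+2$.*

The proof is in Appendix B.

**Remark:** Equation (17) of Wu et al. can also be read as counting each asked node as a resulting subtree. That objective is the maximum of ours and $\max_{u\in C}\Pr(u)$, so Greedy minimizes it too.

However, an *arbitrary* minimizer of that objective has no constant ratio independent of $k$. Take the complete $r$-ary tree of height $r$, and let $k$ be its size. Give probability $(r+1)^{-i-1}$ to each node at depth $i<r$, and $(r+1)^{-r}$ to each node at depth $r$. Attach $k$ leaves of probability zero to every node. One phase suffices for this instance. Yet in each subtree rooted above depth $r$, asking the top node and $k-1$ of its new leaves is a minimizer. This costs at least $\sum_{i<r}(r/(r+1))^i\ge r/e$.

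## 4. Learning with Few Random Bits

### 4.1. Lower Bound

An adversary can simulate all $s$ seeds and choose each target by Theorem 1(b). This gives our main result, proved in Appendix A.4.

**Theorem 3.** *For all $k,h,s,N\ge1$ and every $s$-seed strategy on $\mathcal B_h$, there is a fixed sequence of $N$ targets on which*

$$\mathbb E\{\mathsf{cost}\}\ge\Big(1+\frac1s\Big)\frac{h}{h+1}\,\mathsf{offline}^*.$$

Since $\mathsf{offline}^*\ge N$, no additive constant absorbs this loss. Letting $h$ grow shows that $b$ bits can give ratio $1+\lambda$ on all hierarchies only if $b\ge\log_2(1/\lambda)$.

### 4.2. An Optimal Deterministic Strategy

Our strategy keeps a budget $y(v)$ for each category. The subroutine Deadline of Appendix C returns either a decision tree that meets all budgets, or a distribution $p$ on categories whose budgets should be raised. Set

$$\gamma=\frac1{4k},\qquad\Lambda=\lceil\log_{k+1}(8kn)\rceil.$$

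**Algorithm 1** Budget$(\mathcal T,k)$

```
1: y(v) ← 0 for every node v
2: for each arriving object do
3:     while Deadline(y) returns a distribution p do
4:         y(v) ← min{ y(v) + γ·p(v), 2Λ } for every node v
5:     end while
6:     Find the target v with the decision tree returned by Deadline(y)
7:     y(v) ← y(v) − 2γ
8: end for
```

**Theorem 4.** *Budget is deterministic and takes time polynomial in $n$ and $k$ per object. On every hierarchy and every sequence,*

$$\mathsf{cost}\le\Big(2-\frac1{4k\Lambda}\Big)\mathsf{offline}^*+4kn\Lambda^2.$$

Theorem 3 with $s=1$ and $h=\lfloor\log_{k+1}n\rfloor$ gives the matching lower bound.

**Corollary 1.** *For fixed $k$, the optimal deterministic competitive ratio over hierarchies with at most $n$ nodes is $2-\Theta(1/\log n)$.*

### 4.3. A Constant Number of Bits Suffices

**Theorem 5.** *For every $k$, every $\lambda\in(0,1]$ and every hierarchy, some online strategy satisfies (1) on all sequences and uses at most*

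$$10\log_2(1/\lambda)+\log_2\ln(k+1)+O(1)$$

*random bits in total. The hidden constants are absolute.*

We do not claim that this strategy is efficient. Its role is to show that, for fixed $k$, the bound of $\log_2(1/\lambda)$ bits has the right order and cannot be made to grow with $n$ or $N$. The proof is in Appendix D.

## 5. Related Work

**Decision Trees:** For $k=1$, our decision trees are essentially search trees on trees (Bose et al., 2020; Berendsohn & Kozma, 2022). That model also charges for asking the target itself, which changes depths by at most one.

Wu et al. proved the factor 2 for Greedy with $k=1$, following Cicalese et al. (2010). Berendsohn et al. (2023) proved that 2 is the tight ratio for centroid trees. For $k=1$, our tight example is their subdivided binomial tree. The new content of Theorem 2 is the case $k\ge2$.

The closest earlier result to Section 4 is due to Golinsky (see Sadeh et al., 2025, Property 3). He rounds any feasible point of a linear program for search trees on trees to a single tree, losing a factor at most 2 at every node. With a standard online learner, this gives a deterministic ratio of essentially 2 for $k=1$ in that model. Theorem 4 extends the guarantee to our cost and to all $k$. Theorem 1 shows that no node-by-node rounding can improve his factor, even for the average of two actual trees. We know of no earlier lower bound approaching 2 for this rounding problem or for the online problem.

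**Learning and Prediction:** Randomized $(1+\lambda)$-competitive algorithms against a static tree go back to Blum et al. (2003) and Kalai & Vempala (2005). Reingold et al. (1994) introduced online algorithms with a bounded number of random bits. Cosson & Massoulié (2024) study them for metrical task systems, where the number of bits must grow with the state space. In our problem, direct sampling in the manner of Althöfer (1994) gives $O(\log(n/\lambda))$ bits. Theorem 5 removes the dependence on $n$.

**Techniques:** Budget is online gradient descent (Zinkevich, 2003) with an oracle-driven correction step, as in Kakade et al. (2009) and Garber (2017). Deadline adapts bottom-up vertex ranking (Schäffer, 1989; Zhou et al., 1995). Appendix D uses the Steiner-closed sets of Bose et al. (2020), and restricts decision trees to subtrees as in Berendsohn et al. (2023).

## 6. Future Work

For fixed $k$, the best ratio with $s$ seeds lies between $1+1/s$ and $1+O(s^{-1/10})$. The lower bound is exact for $s=1$, and we do not know whether it is exact for any larger $s$. In particular, does one coin flip give ratio $3/2$? It would also be useful to make Theorem 5 efficient.

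## References

Althöfer, I. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 1994.

Berendsohn, B. A., Golinsky, I., Kaplan, H., and Kozma, L. Fast approximation of search trees on trees with centroid trees. In *ICALP*, 2023.

Berendsohn, B. A. and Kozma, L. Splay trees on trees. In *SODA*, 2022.

Blum, A., Chawla, S., and Kalai, A. Static optimality and dynamic search-optimality in lists and trees. *Algorithmica*, 2003.

Bose, P., Cardinal, J., Iacono, J., Koumoutsos, G., and Langerman, S. Competitive online search trees on trees. In *SODA*, 2020.

Cicalese, F., Jacobs, T., Laber, E., and Molinaro, M. On greedy algorithms for decision trees. In *ISAAC*, 2010.

Cosson, R. and Massoulié, L. Barely random algorithms and collective metrical task systems. arXiv:2403.11267, 2024.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 1997.

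Garber, D. Efficient online linear optimization with approximation algorithms. In *NIPS*, 2017.

Kakade, S. M., Kalai, A. T., and Ligett, K. Playing games with approximation algorithms. *SIAM J. Comput.*, 2009.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *J. Comput. System Sci.*, 2005.

Kundu, S. and Misra, J. A linear tree partitioning algorithm. *SIAM J. Comput.*, 1977.

Li, Y., Wu, X., Jin, Y., Li, J., and Li, G. Efficient algorithms for crowd-aided categorization. *PVLDB*, 2020.

Reingold, N., Westbrook, J., and Sleator, D. D. Randomized competitive algorithms for the list update problem. *Algorithmica*, 1994.

Sadeh, Y., Kaplan, H., and Zwick, U. Search trees on trees via LP. arXiv:2501.17563, 2025.

Schäffer, A. A. Optimal node ranking of trees in linear time. *Inform. Process. Lett.*, 1989.

Wu, X., Li, J., and Li, G. A unified framework for human-powered categorization. Manuscript, 2016.

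Zhou, X., Nagai, N., and Nishizeki, T. Generalized vertex-rankings of trees. *Inform. Process. Lett.*, 1995.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A. Lower Bound

### A.1. Preliminaries

Let $\mathcal D$ be a decision tree and $C$ a piece with at least two nodes. All targets in $C$ receive the same answers until $\mathcal D$ asks a node of $C$. Hence the first phase that does so is common to all of them. Let $\tau_{\mathcal D}(C)$ be the number of this phase, and let $S_{\mathcal D}(C)$ be the set of its questions that lie in $C$. The following is immediate.

**Proposition 1.** *Every $v\in C$ has $\mathsf{dep}_{\mathcal D}(v)\ge\tau_{\mathcal D}(C)$. Let $C'\subseteq C$ be a piece with at least two nodes. If $S_{\mathcal D}(C)$ meets $C'$, then $\tau_{\mathcal D}(C')=\tau_{\mathcal D}(C)$ and $S_{\mathcal D}(C')=S_{\mathcal D}(C)\cap C'$. Otherwise $\tau_{\mathcal D}(C')\ge\tau_{\mathcal D}(C)+1$.*

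Later appendices also use a standard splitting fact (cf. Kundu & Misra, 1977).

**Proposition 2.** *Given nonnegative weights $w$ on a piece $C$ and an integer $m\ge1$, one can delete at most $m$ nodes so that every remaining component weighs at most $w(C)/(m+1)$.*

*Proof.* Repeatedly select a deepest node whose remaining subtree weighs more than $w(C)/(m+1)$, and detach that subtree. This happens at most $m$ times. Delete the selected nodes. ∎

### A.2. Two Complementary Decision Trees

For a word $\sigma$, let $B_\sigma$ be the set of nodes of $\mathcal B_h$ with prefix $\sigma$. It is a piece with top node $\sigma0\cdots0$.

For $c\ne0$, the piece $B_{\sigma c}$ is the entire subtree of $\sigma c0\cdots0$. A question at this node reveals whether the target has prefix $\sigma c$. If it does, the question also reveals the position and value of the next nonzero letter, or that there is none.

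*Proof of Theorem 1(a).* Suppose we know a proper prefix $\sigma$ of the target. A *step* asks the $k$ nodes $\sigma c0\cdots0$ with $c\ne0$.

If the next letter of the target is 0, we learn the prefix $\sigma0$. Otherwise we learn the target through the second nonzero letter after $\sigma$, or the whole target if there is no second one. So each step either finishes or produces a longer prefix of the same parity.

The tree $\mathcal D_{\rm ev}$ repeats steps from the empty prefix, and uses at most one phase for each even proper prefix. The tree $\mathcal D_{\rm od}$ first asks the root, which finishes the search or reveals an odd prefix. It then repeats steps, and uses at most one further phase for each odd proper prefix. ∎

### A.3. Key Lemma

Fix $\mathcal D_1,\dots,\mathcal D_s$. Let $Q(\sigma)=s$ for even $\sigma$ and $Q(\sigma)=1$ for odd $\sigma$. Appending 0 preserves parity and appending any other letter flips it. Hence

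$$\sum_{c=0}^kQ(\sigma c)=k(s+1)-(k-1)Q(\sigma).\tag{2}$$

For $|\sigma|<h$, define

$$\Delta(\sigma)=\sum_{i=1}^s\tau_{\mathcal D_i}(B_\sigma)-\sum_{\sigma'\preceq\sigma}Q(\sigma'),\qquad J(\sigma)=\sum_{i=1}^s|S_{\mathcal D_i}(B_\sigma)|,$$

where $\sigma'$ ranges over all prefixes of $\sigma$, including $\sigma$ itself. Thus $\Delta$ is the adversary's surplus of phases, and $J$ counts the questions it has to face next.

**Lemma 1.** *For each length $0,\dots,h-1$, some word $\sigma$ of that length satisfies*

$$\Delta(\sigma)\ge0\quad\text{and}\quad J(\sigma)\le s+(k-1)Q(\sigma)+k\Delta(\sigma).\tag{3}$$

*Proof.* The empty word has $\Delta=0$, $Q=s$ and $J\le ks$, so it satisfies (3).

Suppose that $\sigma$ satisfies (3) and $|\sigma|<h-1$. Let $A_c=\sum_i|S_{\mathcal D_i}(B_\sigma)\cap B_{\sigma c}|$, so that $\sum_cA_c=J(\sigma)$. By (2) and (3),

$$\sum_{c=0}^k\big(A_c+Q(\sigma c)\big)\le(k+1)s+k\Delta(\sigma)+k<(k+1)\big(s+\Delta(\sigma)+1\big).$$

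All terms are integers, so some letter $c$ has

$$A_c+Q(\sigma c)\le s+\Delta(\sigma).\tag{4}$$

Let $P$ be the number of indices $i$ for which $S_{\mathcal D_i}(B_\sigma)$ misses $B_{\sigma c}$. Then $A_c\ge s-P$. Proposition 1 gives

$$\Delta(\sigma c)\ge\Delta(\sigma)+P-Q(\sigma c),\qquad J(\sigma c)\le A_c+kP.\tag{5}$$

By (4) and (5), $\Delta(\sigma c)\ge A_c+P-s\ge0$. By (5) and $\Delta(\sigma)\ge0$, we also have $P\le Q(\sigma c)+\Delta(\sigma c)$. Therefore

$$J(\sigma c)\le(A_c+P)+(k-1)P\le s+\Delta(\sigma c)+(k-1)\big(Q(\sigma c)+\Delta(\sigma c)\big).$$

So $\sigma c$ satisfies (3). ∎

*Proof of Theorem 1(b).* Take $\sigma$ of length $h-1$ from Lemma 1, and any $x\in B_\sigma$. Then

$$\sum_i\mathsf{dep}_{\mathcal D_i}(x)\ge\sum_i\tau_{\mathcal D_i}(B_\sigma)\ge\sum_{\sigma'\preceq\sigma}Q(\sigma')=s\cdot\mathsf{ev}(x)+\mathsf{od}(x).\qquad∎$$

### A.4. Proof of Theorem 3

Write $q(x)=s\cdot\mathsf{ev}(x)+\mathsf{od}(x)$, and note that $q(x)\ge h$.

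Once $x_1,\dots,x_{t-1}$ are chosen, each seed determines a decision tree for object $t$. Choose $x_t$ by applying Theorem 1(b) to these $s$ trees. The resulting sequence does not depend on the seed actually drawn, and

$$\mathbb E\{\mathsf{cost}\}\ge\frac1s\sum_tq(x_t).$$

The better of $\mathcal D_{\rm ev}$ and $\mathcal D_{\rm od}$ costs no more than their average with weights $s/(s+1)$ and $1/(s+1)$. By Theorem 1(a),

$$\mathsf{offline}^*\le\frac1{s+1}\sum_t\big(q(x_t)+1\big)\le\frac{h+1}{h(s+1)}\sum_tq(x_t).$$

The two inequalities give the theorem. ∎

## B. Greedy

### B.1. Balanced Families

**Definition 3 (Balanced Family).** Given a distribution $p$ on the nodes, a *balanced family* is a finite rooted tree whose members are pieces with at least two nodes. The children of a member $C$ are pairwise disjoint proper subsets of $C$, each of probability at most $p(C)/(k+1)$. We write $\ell(v)$ for the number of members containing $v$.

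**Lemma 2.** *Let $\theta$ be the total probability of the childless members of a balanced family. Every decision tree $\mathcal D$ satisfies*

$$\sum_vp(v)\ell(v)+\frac\theta k\le2\sum_vp(v)\min\{\mathsf{dep}_{\mathcal D}(v),\ell(v)\}.$$

*Proof.* For a member $C$, let $j(C)=|S_{\mathcal D}(C)|\in[1,k]$. Let $\rho(C)$ be the number of distinct values of $\tau_{\mathcal D}$ on $C$ and its ancestors. Define

$$\varphi(C)=2\rho(C)-j(C)/k.$$

For a child $C'$ of $C$, put $a(C')=|S_{\mathcal D}(C)\cap C'|$. We claim that

$$\varphi(C')-\varphi(C)\ge1+\frac{j(C)-(k+1)a(C')}{k}.\tag{6}$$

Indeed, by Proposition 1, the left side equals $(j(C)-a(C'))/k$ if $a(C')\ge1$. It is at least $2+(j(C)-k)/k$ if $a(C')=0$.

Let each member $C$ *charge* each $v\in C$ as follows. The charge is $\varphi(C')-\varphi(C)$ if $v$ lies in a child $C'$, and $1+j(C)/k$ otherwise. By (6), the $p$-weighted charge of $C$ is at least

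$$p(C)\Big(1+\frac{j(C)}k\Big)-\frac{k+1}k\sum_{C'}a(C')p(C')\ge p(C),$$

because $\sum_{C'}a(C')\le j(C)$ and $p(C')\le p(C)/(k+1)$. If $C$ is childless, its weighted charge is at least $(1+1/k)p(C)$. Since $\sum_Cp(C)=\sum_vp(v)\ell(v)$, the total weighted charge is at least the left side of the lemma.

Now let $C$ be the smallest member containing a given $v$. The charges to $v$ telescope to $2\rho(C)+1-\varphi(\text{root})$, which is at most $2\rho(C)$. Finally, $\rho(C)\le\ell(v)$ and $\rho(C)\le\tau_{\mathcal D}(C)\le\mathsf{dep}_{\mathcal D}(v)$. ∎

### B.2. Proof of Theorem 2

**Upper bound:** By Proposition 2, the pieces at the internal nodes of the greedy tree form a balanced family. In this family $\ell(v)$ is the greedy depth of $v$. Apply Lemma 2 with an optimal $\mathcal D$.

**The instance:** Subdivide every edge of $\mathcal B_h$ once, so that $n=2(k+1)^h-1$. Use the uniform distribution. Let $B^+_\sigma$ consist of $B_\sigma$ and the nodes subdividing its internal edges.

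**Cost of Greedy:** Let $|\sigma|<h$ and $m=|B^+_{\sigma0}|$. The piece $B^+_\sigma$ is the disjoint union of $G_0=B^+_{\sigma0}$ and the pieces $G_c=B^+_{\sigma c}\cup\{z_c\}$ for $1\le c\le k$. Here $z_c$ is the subdividing node that joins $B^+_{\sigma c}$ to $G_0$.

Asking $\{z_1,\dots,z_k\}$ leaves components of size $m$. Every other choice leaves a larger component:

- If it misses some $G_c$ with $c\ge1$, then $G_c$ stays connected.
- Otherwise it has exactly one node in each of $G_1,\dots,G_k$ and omits some $z_c$. Then $G_0\cup\{z_c\}$ stays connected.

So Greedy is forced to visit every $B^+_\sigma$, and its cost is

$$\frac1n\sum_{i=0}^{h-1}\big(2(k+1)^h-(k+1)^i\big)\ge h-\frac12.$$

**Cost of the optimum:** A decision tree for $\mathcal B_h$ can be run on the subdivision. Each of its pieces is enlarged by the adjacent subdividing nodes, and a subdividing node is identified once both of its neighbors have been asked. When the original piece shrinks to one node, one more question at that node finishes the search. Hence an original node pays at most one extra phase. A subdividing node pays at most one more than the larger original depth of its two neighbors.

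Suppose a non-root word $x$ ends in exactly $t(x)$ zeros. Then $x$ and its parent have different prefixes at only $t(x)$ of the lengths $0,\dots,h-1$. So their values of $\mathsf{ev}$, and of $\mathsf{od}$, differ by at most $t(x)$.

Averaged over $\mathcal D_{\rm ev}$ and $\mathcal D_{\rm od}$, an original node therefore pays at most $1+(h+1)/2$. The subdividing node above $x$ pays at most $1+(h+1)/2+t(x)$. Since $\sum_xt(x)\le\sum_{i=1}^h(k+1)^{h-i}\le n/2$, one of the two trees costs at most $h/2+2$. ∎

## C. The Deterministic Strategy

### C.1. Meeting Deadlines

**Lemma 3.** *Given $y\in[0,2\Lambda]^n$, a deterministic polynomial-time algorithm Deadline returns one of the following:*

*(a) a decision tree with $\mathsf{dep}(v)\le y(v)$ for every $v$;*

*(b) a distribution $p$ and a balanced family with $\theta=1$, such that $p(v)=(k+1)^{1-\ell(v)}$ and $y(v)<\ell(v)$ whenever $p(v)>0$.*

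*Proof.* For an edge $e=uv$, let $\delta(e)=\lfloor\min\{y(u),y(v)\}\rfloor$. An *$i$-blocker* is either an edge with $\delta(e)=i$, or a piece together with $k+1$ pairwise disjoint $(i+1)$-blockers inside it.

A 0-blocker gives outcome (b). Its recursive structure is the family, and the childless members are disjoint edges. For each such edge $e$, put mass $(k+1)^{-\delta(e)}$ on an endpoint $v$ of smaller budget. Then every member at depth $i$ has probability $(k+1)^{-i}$, and $\ell(v)=\delta(e)+1>y(v)$.

**Labels:** We assign labels $r(v)\in\{0,1,\dots,2\Lambda,\infty\}$ from the leaves upward, stopping if a label 0 appears. Let $Z_i(v)$ be the set of nodes reachable from $v$ by a downward path on which every node other than $v$ has label at least $i$. In particular $v\in Z_i(v)$. Let $n_i(v)$ count the nodes of label $i$ in $Z_i(v)\setminus\{v\}$. We label $v$ in two steps.

1. Consider the numbers $\delta(vc)$ for children $c$ with $r(c)>\delta(vc)$, and the numbers $i-1$ for finite $i$ with $n_i(v)>k$. Let $m$ be their minimum, or $\infty$ if there are none.
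2. While $m$ is finite and $n_m(v)=k$, decrease $m$ by one. Then set $r(v)=m$.

Since $n_0(v)=0$, the label is nonnegative.

**Invariant:** Whenever $m$ is finite, we can exhibit an $m$-blocker inside $Z_{m+1}(v)$.

Assume this for the proper descendants of $v$. For each finite $i$, the nodes $u$ counted by $n_i(v)$ give sets $Z_{i+1}(u)\subseteq Z_i(v)$, each containing an $i$-blocker. These sets are disjoint from each other and from $Z_{i+1}(v)$, because their defining paths cannot enter a node of label $i$.

In Step 1, a finite minimum is attained by an edge or by a count. An edge $vc$ attaining it lies in $Z_{m+1}(v)$ and is an $m$-blocker. A count $n_{m+1}(v)>k$ makes $Z_{m+1}(v)$ itself an $m$-blocker.

In Step 2, the $k$ counted nodes and $Z_{m+1}(v)$ supply $k+1$ disjoint $m$-blockers. So $Z_m(v)$ is an $(m-1)$-blocker. This proves the invariant. In particular, a label 0 gives outcome (b).

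**The decision tree:** Suppose no label is 0. In phase $i$, ask all nodes of label $i$ in the current piece. If the search is unfinished, this piece is a component of $\{u:r(u)\ge i\}$, so it equals $Z_i(v)$ for its top node $v$. If $r(v)>i$, the phase asks $n_i(v)\le k$ nodes. If $r(v)=i$, it asks $n_i(v)+1\le k$ nodes.

By Step 1, every edge $e$ has an endpoint of label at most $\delta(e)$. So after phase $\lfloor y(v)\rfloor$, no edge at $v$ remains in the current piece, and a target $v$ has been identified. This is outcome (a).

There are $O(\Lambda)$ labels, and each blocker has at most $n$ members. Hence the running time is polynomial. ∎

### C.2. Proof of Theorem 4

Fix any decision tree $\mathcal D$. Let $d(v)=\min\{\mathsf{dep}_{\mathcal D}(v),\Lambda\}$ and $z(v)=2d(v)-2\gamma$.

Both $z$ and $y$ always lie in $[0,2\Lambda]^n$. For $y$, note that $y(v)\ge1$ just before Line 7. So the potential $\|y-z\|_2^2$ lies in $[0,4n\Lambda^2]$.

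**Line 4:** Let $p$ be the returned distribution. For every integer $\ell>\Lambda$ we have $(\ell-\Lambda)(k+1)^{1-\ell}\le(k+1)^{-\Lambda}$. Hence

$$2\sum_vp(v)\min\{\mathsf{dep}_{\mathcal D}(v),\ell(v)\}\le2\langle p,d\rangle+2n(k+1)^{-\Lambda}\le2\langle p,d\rangle+\gamma.$$

By Lemmas 2 and 3, and because $1/k=4\gamma$,

$$\langle p,y\rangle<\langle p,\ell\rangle\le2\langle p,d\rangle-3\gamma=\langle p,z\rangle-\gamma.$$

Adding $\gamma p$ to $y$ therefore lowers the potential by at least $2\gamma^2-\gamma^2\|p\|_2^2\ge\gamma^2$. Capping at $2\Lambda$ does not raise it.

It follows that Line 4 runs at most $4n\Lambda^2/\gamma^2$ times per object. All budgets are integer multiples of $\gamma(k+1)^{-2\Lambda}$, so the time per object is polynomial.

**Line 7:** Let $y_t$ be the budget vector used for target $v_t$. The object costs at most $y_t(v_t)$, and Line 7 changes the potential by

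$$-4\gamma\big(y_t(v_t)-z(v_t)-\gamma\big).$$

Summing over all objects gives

$$\mathsf{cost}\le\sum_t\big(z(v_t)+\gamma\big)+\frac{n\Lambda^2}{\gamma}=\sum_t\big(2d(v_t)-\gamma\big)+4kn\Lambda^2.$$

Finally, $2d(v)-\gamma\le(2-\gamma/\Lambda)\,d(v)\le(2-\gamma/\Lambda)\,\mathsf{dep}_{\mathcal D}(v)$. Take $\mathcal D$ to be the offline optimum. ∎

## D. Few Seeds

The main task is to replace a distribution over decision trees by a short list that is nearly as good on every target.

**Lemma 4.** *Let $1/\epsilon\ge100$ be an integer, and let $s\ge\epsilon^{-10}\ln(k+1)$. For every random decision tree $\mathcal D$ for a piece $C$, there are decision trees $\mathcal D_1,\dots,\mathcal D_s$ for $C$ with*

$$\frac1s\sum_{i=1}^s\mathsf{dep}_{\mathcal D_i}(v)\le(1+8\epsilon)\,\mathbb E\,\mathsf{dep}_{\mathcal D}(v)\qquad\text{for all }v\in C.$$

We use induction on $|C|$, the case $|C|=1$ being trivial. We find a set $X$ of bounded size, use samples of $\mathcal D$ to locate the target relative to $X$, and recurse in the components of $C\setminus X$. Put $M=\epsilon^{-3}$ and $L=2/\epsilon$.

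### D.1. The Separating Set

The *hull* of a set of nodes is the smallest subtree containing it. A set is *closed* if it contains every node that has degree at least three in its hull. Adding these nodes closes a set and at most doubles its size. If $X$ is closed, each component of $C\setminus X$ has at most two neighbors in $X$, and at most $|X|$ components have two.

Call a component $K$ of $C\setminus X$ *finished* in either of the following cases, and *open* otherwise:

- $|K|=1$.
- $K$ has exactly one neighbor $u\in X$, and the probability that $\mathcal D$, on target $u$, asks a node of $K$ within its first $M$ phases is at most $\epsilon$.

Start with $X=\emptyset$ and perform $L$ stages. In each stage, apply Proposition 2 to every open component $K$, with $m=2k$ and weights $w(u)=\mathbb P[u\in S_{\mathcal D}(K)]$. The total weight lies in $[1,k]$. So at least one node is selected, and the remaining components weigh less than $1/2$. Add all selected nodes to $X$ and close the set.

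Finished components are unaffected by a stage, since each of their nodes has nodes of $X$ in at most two directions.

**Size:** On target $u$, the first $M$ phases ask at most $kM$ nodes. So at most $kM/\epsilon$ open components have $u$ as their only neighbor. The first stage gives $|X|\le4k$. Each later stage multiplies $|X|$ by at most $2+4k(1+kM/\epsilon)\le10k^2\epsilon^{-4}$. Therefore

$$1+\log_{k+1}|X|\le1+\frac2\epsilon\big(2+\log_2(10\epsilon^{-4})\big)\le\epsilon^{-2},\tag{7}$$

where the last step uses $\epsilon\le1/100$.

**Progress:** Suppose a stage splits $K$ and leaves a component $K'\subset K$ with at least two nodes. Then $S_{\mathcal D}(K)$ misses $K'$ with probability at least $1/2$. By Proposition 1, $\mathbb E\,\tau_{\mathcal D}(K')\ge\mathbb E\,\tau_{\mathcal D}(K)+1/2$.

For $v$ in a final component $K$ with $|K|\ge2$, let $g(v)$ be the expected number of phases of $\mathcal D$, on target $v$, that ask no node of $K$. For all other $v$, let $g(v)=\mathbb E\,\mathsf{dep}_{\mathcal D}(v)\ge1$.

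In the first case $g(v)\ge\mathbb E\,\tau_{\mathcal D}(K)-1$. A component that is still open has come from $L$ successive splits. Hence

$$g(v)\ge\tfrac12\ \text{ for all }v,\qquad g(v)\ge1/\epsilon\ \text{ if }v\text{ lies in an open component}.\tag{8}$$

### D.2. Locating the Target

Each outcome of $\mathcal D$ defines a procedure $\mathcal A$ with its own current piece $W$, initially $C$. It runs while $|W|\ge2$ and $W$ meets $X$. In each phase, it takes the next set $S$ of questions of $\mathcal D$. For each $q\in S$ it asks $\pi(q)$, the node nearest to $q$ in the hull of $W\cap X$.

While $\mathcal A$ runs, $W$ is contained in the current piece of $\mathcal D$. To see this, suppose that $\mathcal A$ continues with a new piece $W'$, and take $x\in W'\cap X$. For each $q\in S$, the path from $q$ to $x$ contains the asked node $\pi(q)$, so $q\notin W'$. Thus $W'$ is connected and avoids $S$, and it determines the branch taken by $\mathcal D$.

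So the simulation is well defined and lasts at most $\mathsf{dep}_{\mathcal D}(v)$ phases on target $v$. When it stops, we know the target or its component in $C\setminus X$. Let $a(v)$ be the minimum of $M$ and the number of phases of $\mathcal A$ on $v$.

**Proposition 3.** *For every $v\in C$, we have $\mathbb E\,a(v)\le(1+2\epsilon)g(v)$.*

*Proof.* Only the case where $v$ lies in a component $K$ with $|K|\ge2$ needs an argument. While $\mathcal A$ runs, every node of $W\cap X$ is reached from $K$ through a neighbor of $K$ that lies in $W$. In particular, $W$ contains such a neighbor.

Suppose a simulated phase has a question $q\in K$. Then either $\pi(q)$ is a neighbor of $K$ in $W$, or both neighbors are in $W$ and $\pi(q)$ lies between them. In both cases $W$ loses a neighbor of $K$. So the number of such phases is at most the number of neighbors of $K$. The other phases number at most $g(v)$ in expectation.

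If $K$ is open, this gives $\mathbb E\,a(v)\le g(v)+2$.

If $K$ is finished, its only neighbor $u$ stays in $W$ while $\mathcal A$ runs. The simulated phases are then also phases of $\mathcal D$ on target $u$. Hence $\mathbb E\,a(v)\le g(v)+\epsilon$.

Both bounds suffice by (8). ∎

### D.3. Sampling

**Proposition 4.** *There are $s$ outcomes of $\mathcal D$ whose functions $a_1,\dots,a_s$ satisfy $\frac1s\sum_ia_i(v)\le\mathbb E\,a(v)+2\epsilon$ for every $v\in C$.*

*Proof.* All questions of $\mathcal A$ lie in the hull $H$ of $X$. Let $v\notin H$, and let $\bar v$ be its nearest node in $H$. The two targets receive the same answers until $\bar v$ is asked, and then $\mathcal A$ stops on both. So $a(v)=a(\bar v)$, and it suffices to consider $H$.

The set $H\setminus X$ consists of at most $|X|$ paths, one in each component $K$ with two neighbors. Let $v_1,\dots,v_m$ be such a path, and fix an outcome of $\mathcal D$. These targets receive the same answers until $\mathcal A$ first asks a node of the path. If it never does, $a$ is constant on the path.

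Otherwise, after that phase, $\mathcal A$ stops on all targets from the first asked node of the path to the last. On each of the two remaining intervals, $W$ contains at most one neighbor of $K$, so no node of $K$ is asked again. Thus $a$ changes value at most twice along the path, and

$$\sum_{j<m}\mathbb E\,|a(v_{j+1})-a(v_j)|\le2M.$$

Cut the path greedily into at most $1+2M/\epsilon$ intervals, so that the terms inside each interval add up to at most $\epsilon$. For an interval $I$, let $a_I=\max_{v\in I}a(v)$. Then $\mathbb E\,a_I\le\mathbb E\,a(v)+\epsilon$ for all $v\in I$.

The variables $a_I$, together with $a(u)$ for $u\in X$, take values in $[0,M]$. There are at most $|X|(2+2\epsilon^{-4})$ of them. By (7), this is less than $(k+1)^{2/\epsilon^2}$.

Draw $s$ independent outcomes. By Hoeffding's inequality, a given variable has sample mean above its expectation plus $\epsilon$ with probability at most

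$$\exp(-2s\epsilon^2/M^2)\le(k+1)^{-2/\epsilon^2}.$$

So with positive probability this happens to none of them. ∎

*Proof of Lemma 4.* Take the $s$ procedures given by Proposition 4. If one is still running after $M$ phases, abandon the simulation. Instead, use Proposition 2 to divide $|W\cap X|$ by at least $k+1$ in each phase. By (7), this takes at most $\epsilon^{-2}=\epsilon M$ more phases.

Procedure $i$ now locates $v$ within $(1+\epsilon)a_i(v)$ phases. By Propositions 3 and 4 and by (8), the average over $i$ is at most

$$(1+\epsilon)\big((1+2\epsilon)g(v)+2\epsilon\big)\le(1+\epsilon)(1+6\epsilon)g(v)\le(1+8\epsilon)g(v).$$

For each component $K$ with $|K|\ge2$, restrict $\mathcal D$ to $K$ by dropping all questions outside $K$. This random decision tree has expected depth at most $\mathbb E\,\mathsf{dep}_{\mathcal D}(v)-g(v)$ at each $v\in K$. Since $X\ne\emptyset$, induction gives $s$ trees for $K$ whose average depth is at most $1+8\epsilon$ times this bound.

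Let $\mathcal D_i$ run procedure $i$ and then the $i$-th tree of the component found. Adding the two averages proves the lemma. ∎

### D.4. Proof of Theorem 5

We use the following guarantee for Hedge (Freund & Schapire, 1997). Given $R$ experts, losses in $[0,1]$ and $\epsilon\le1/2$, it computes a distribution over the experts from past losses alone. Its total expected loss is at most $1+\epsilon$ times that of the best expert, plus $(\ln R)/\epsilon$.

A decision tree is determined by the phase, if any, in which each node is asked. So there are at most $n^n$ decision trees, each of depth less than $n$. Set $\epsilon=1/\lceil100/\lambda\rceil$ and run Hedge on these trees, with depths divided by $n$ as losses. Its distributions $\mu_t$ satisfy

$$\sum_t\mathbb E_{\mathcal D\sim\mu_t}\mathsf{dep}_{\mathcal D}(v_t)\le(1+\epsilon)\,\mathsf{offline}^*+\frac{n^2\ln n}{\epsilon}.$$

Let $s$ be the least power of two that is at least $\epsilon^{-10}\ln(k+1)$. Draw a uniform seed $i\in\{1,\dots,s\}$ once. For object $t$, find the first list of $s$ trees, in a fixed order, that satisfies Lemma 4 for $\mu_t$. Use the $i$-th tree of that list.

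The lists depend only on the past targets and not on the seed. Hence

$$\mathbb E\{\mathsf{cost}\}\le(1+8\epsilon)\Big((1+\epsilon)\,\mathsf{offline}^*+\frac{n^2\ln n}{\epsilon}\Big).$$

This implies (1), and the strategy uses $\log_2s\le10\log_2(1/\lambda)+\log_2\ln(k+1)+O(1)$ random bits. ∎
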